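# REAL-TIME EQUIVALENCE OF THE MULTIPLICATIVE INTENSITY MODEL AND GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

For the multiplicative intensity model with an unknown function $\alpha$ on $[0,1]^d$, it is shown that the counting process can be transformed, while it is being observed, into Gaussian white noise with drift $2\sqrt\alpha$, and conversely. The transformations do not anticipate and use no additional exposure. They work for every design that is revised, at locally finitely many stopping times, in the light of the transformed data. Suppose that $\alpha$ is bounded away from zero, lies in a Hölder ball of order $s>d/2$, and is known in advance to within $\varepsilon$ in the uniform norm. Then the total variation error over the whole infinite horizon is $O(\varepsilon^{1-d/(2s)}\log^5(1/\varepsilon))$, however large the experiment. In general this order cannot be improved except for the logarithm, and for $s\le d/2$ the error does not tend to zero. The principal tool is a cascade of matrix-valued queues.

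*AMS subject classifications.* Primary 62B15, 62M09; secondary 60G55, 62G20, 62L05.

*Key words and phrases.* Counting process, multiplicative intensity model, asymptotic equivalence, adaptive design, filtered experiment, white noise, method of sieves.

**1. Introduction.** Large-sample theory for the multiplicative intensity model of Aalen (1978) rests on the resemblance between a compensated counting process and a Gaussian martingale. Karr (1987), in a study of sieve estimators, gave this resemblance a statistical form. For i.i.d. copies, and for perturbations of order $n^{-1/2}$ in a fixed direction, the log-likelihood ratio converges, as a process in time, to that of a Gaussian model.

Two uses of the model lie beyond such a theorem. One is estimation of the unknown function itself, for which neighborhoods of order $n^{-1/2}$ are much too small. The other is feedback: the exposure may be any predictable process, so an experiment can be monitored, redirected and stopped. We show that the counting and Gaussian models can be exchanged in a sense that covers both uses.

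Let $\mathcal X=[0,1]^d$ be the space of covariates, one of which may be time or age. The *exposure* at time $t\ge0$ is a finite measure $\lambda_t$ on $\mathcal X$; each individual under observation contributes its baseline intensity as a point mass at its current covariate value. In the *counting model* one observes a marked point process

$$N(dt,dx)=\alpha(x)\lambda_t(dx)\,dt+M(dt,dx),\tag{1.1}$$

where $M$ is the innovation martingale. In the *Gaussian model* one observes

$$Y(dt,dx)=\theta(x)\lambda_t(dx)\,dt+W(dt,dx),\qquad \theta=2\sqrt\alpha,\tag{1.2}$$

where $W$ is white noise with variance $\lambda_t(dx)\,dt$.

A *design* for either model is a rule that determines the exposure from the data and from a random seed whose law is free of $\alpha$. At time zero and at a sequence of stopping times it fixes a schedule for $\lambda$, which is followed until the next of these times. We require only that, whatever the data, the number of revisions and the total exposure be finite on bounded time intervals. For the counting model, every process predictable with respect to the seed and $N$ follows such a schedule between events [Jacod (1975)]. Censoring times and covariate paths can be included in the seed.

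Call one model the *source* and the other the *target*. A *converter* is a randomized mechanism that produces target data on $[0,t]$ from the exposure and the source data on $[0,t]$, for every $t$. It knows neither $\alpha$ nor the design. Any design for the target can then be run on the source: the design reads the output of the converter, and the exposure that it prescribes is applied, unchanged, to the source. The *error* of the converter on a set of parameters is

$$\sup_{\alpha}\ \sup_{\text{designs}}\ \big\|\mathcal L_\alpha(\text{seed, output on }[0,\infty))-\mathcal L_\alpha(\text{seed, target data on }[0,\infty))\big\|,\tag{1.3}$$

the norm being total variation. A converter with small error carries every sequential procedure from the target to the source, and nearly preserves the joint law of its allocations, stopping time and decisions.

Fix $s>0$, $a\in(0,1)$ and $\Gamma>1$. The Hölder norm $\|\cdot\|_s$ is the sum of the uniform norms of the derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of them. Put

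$$\Theta=\{\alpha: a\le\alpha\le a^{-1},\ \|\alpha\|_s\le\Gamma\},\qquad \Theta(\alpha_0,\varepsilon)=\{\alpha\in\Theta:\|\alpha-\alpha_0\|_\infty\le\varepsilon\}.\tag{1.4}$$

Theorem 3.1 states that for $s>d/2$ there are converters in both directions whose error on $\Theta(\alpha_0,\varepsilon)$ is $O(\varepsilon^{1-d/(2s)}\log^5(1/\varepsilon))$. No sample size appears in the bound, and the exposure need not be large, stable or spread out. Theorem 4.1 gives, for $\alpha_0\equiv1$, a lower bound of order $\min\{1,\varepsilon^{1-d/(2s)}\}$. In that case, therefore, the error can be made to tend to zero if and only if $s>d/2$ and $\varepsilon\to0$. We do not determine the correct power of the logarithm.

The closest earlier results concern Le Cam equivalence for a fixed design. For $d=1$ and $s>1/2$, Nussbaum (1996) and Brown, Carter, Low and Zhang (2004) proved that Poisson processes are asymptotically equivalent to white noise. Brown and Zhang (1998) showed that the threshold is sharp, and Ray and Schmidt-Hieber (2018) found the exact rate for $s\le1$. The couplings in these constructions proceed from coarse to fine scales and use the whole sample, so they cannot serve a design that reacts to their output.

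Reiss (2008) treated Gaussian regression with $s>d/2$. For dependent data, see Dalalyan and Reiss (2006) and Grama and Neumann (2006); the latter use Skorokhod embedding under stronger smoothness conditions. Nonanticipating comparison of experiments was formalized by Norberg (2002). Gaussian representations of adaptive experiments, as in Hirano and Porter (2023) and Adusumilli (2025), are based on alternatives of order $n^{-1/2}$. We know of no published equivalence theorem at nonparametric rates that is uniform over adaptive designs.

The difficulty is that Skorokhod embedding turns counts into Gaussian observations of *random* precision, whereas the design demands a prescribed precision at once. Moreover, one cannot afford to keep a fixed fraction of the information in reserve. Section 2 resolves this with reservoirs of geometrically increasing size, which supply geometrically decreasing shares of the output. Section 3 combines the reservoirs with a sieve that is refined as data accumulate. The lower bound is in Section 4, and Section 5 treats Poisson processes and i.i.d. copies.

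**2. Gaussian results.** Constants $C$ depend only on $d,s,a,\Gamma$ unless we say otherwise. Fix a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains $[2a^{1/2},2a^{-1/2}]$. Write $H^2(P,P')=1-\int(dP\,dP')^{1/2}$. We use three standard facts.

(F1) Suppose that two sequences are generated step by step, and that along every path the squared Hellinger distances between the two conditional laws of the next term sum to at most $h^2$. Then the laws of the sequences are within $\sqrt2\,h$ in total variation. (Use backward induction on the affinity.)

(F2) Suppose that two processes are stopped by the same rule. The distance between their laws is at most the distance between the stopped laws plus the probability, under either one of the laws, that stopping occurs.

(F3) In either model, replace $\theta$ by a predictable function with values in $\mathcal I$ that is within $h$ of it, on exposure totalling at most $n$. The law changes by at most $Ch\sqrt n$. (Use the likelihood formula and Pinsker's inequality.)

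In this section $\delta$ is small, $L=\log(1/\delta)$, and $m,D,T$ are integers not exceeding $\delta^{-2}$. For a nonnegative definite $D\times D$ matrix $A$, an *observation of type* $A$ on $\beta\in\mathbb R^D$ is a vector with law $\mathcal N(A^{1/2}\beta,I)$.

Consider a *client* and a *server* that interact for at most $T$ steps. At step $t$ the client announces a block $i_t\le m$ and nonnegative definite matrices $A_t,B_t$ of norm at most one. Each block $i$ has a parameter $\beta_i$ with $|\beta_i|\le\eta$, which the client fixes, without revealing it, when the block is first named. The server receives a fresh observation of type $A_t$ on $\beta_{i_t}$, which the client never sees, and must reply at once. The *ideal server* replies with a fresh observation of type $B_t$. The client may follow any randomized strategy, and its *record* consists of its randomization and the replies.

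THEOREM 2.1. *There is a server, called the exchanger, with the following property. Suppose that under the ideal server*

$$E[A_t-B_t\mid\mathcal F_{t-1}]\succeq0\quad\text{for every }t,\tag{2.2}$$

*where $(\mathcal F_t)$ is a filtration such that $i_t$ and all earlier announcements are $\mathcal F_{t-1}$-measurable. Then the laws of the record under the exchanger and under the ideal server differ by at most $C(L^{3/2}m^{1/2}\eta+\delta^2)$.*

PROOF. Each block has its own copy of the following construction, which is idle when the block is not named. We suppress $i$. Let

$$J=\lceil\log_2\delta^{-2}\rceil,\qquad w_\ell=2^{-\ell},\qquad r_\ell=48L/w_\ell .$$

For $0\le\ell\le J$ put $U^\ell_0=0$, and let $U^\ell_t$ and $O^\ell_t$ be the positive and negative parts of the symmetric matrix

$$U^\ell_{t-1}+(1-w_\ell)B_t-A_t.\tag{2.3}$$

This is a matrix form of the recursion of Lindley (1952). When the supply $A$ has to meet a fraction $1-w_\ell$ of the demand $B$, the backlog is $U^\ell$ and the surplus is $O^\ell$. In particular $U^0_t=0$ and $O^0_t=A_t$.

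Say that *failure* occurs when $\|U_t^\ell\|>r_\ell$ for some $\ell$ in some block. From then on the exchanger returns zeros. Before failure, the matrices $R^\ell_t=r_\ell I+U_t^{\ell-1}-U_t^\ell$, $1\le\ell\le J$, are nonnegative definite. Since $w_{\ell-1}-w_\ell=w_\ell$, it follows from (2.3) that

$$R^\ell_{t-1}+O^{\ell-1}_t=R^\ell_t+O^\ell_t+w_\ell B_t.\tag{2.4}$$

We first show that failure is rare under the ideal server, by the trace method of Ahlswede and Winter (2002). Put $\kappa=w_\ell/4$ and $F=\kappa\{(1-w_\ell)B_t-A_t\}$. Then $\|F\|\le1$ and

$$F^2\preceq2\kappa^2(A_t^2+B_t^2)\preceq2\kappa^2(A_t+B_t).$$

Hence

$$e^F\preceq I+F+F^2\preceq I+\kappa(1-w_\ell/2)(B_t-A_t),$$

and (2.2) gives $E[e^F\mid\mathcal F_{t-1}]\preceq I$. Taking the positive part of a matrix increases the trace of its exponential by at most $D$. By the Golden–Thompson inequality $\operatorname{tr}e^{F'+F}\le\operatorname{tr}(e^{F'}e^F)$, therefore,

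$$E\operatorname{tr}e^{\kappa U_t^\ell}\le D+E\operatorname{tr}e^{\kappa U_{t-1}^\ell}\le D(t+1).$$

As $\kappa r_\ell=12L$, the probability of failure is at most $mJTD(T+1)\delta^{12}\le C\delta^2$.

Now we describe the replies. Reservoir $\ell$ holds a vector of *nominal* type $R^\ell_t$. Initially this vector is pure $\mathcal N(0,I)$ noise, although its nominal type is $r_\ell I$. By (2.4), the two $3D\times D$ matrices

$$\begin{pmatrix}(R^\ell_{t-1})^{1/2}\\ (O_t^{\ell-1})^{1/2}\\ 0\end{pmatrix},\qquad \begin{pmatrix}(R^\ell_{t})^{1/2}\\ (O_t^{\ell})^{1/2}\\ (w_\ell B_t)^{1/2}\end{pmatrix}$$

have the same Gram matrix. So some orthogonal matrix, which can be chosen measurably, carries the first to the second. [This is the usual way to compare linear normal experiments; see Hansen and Torgersen (1974).]

For $\ell=1,\dots,J$ in turn, apply this orthogonal matrix to the content of reservoir $\ell$, its inflow and a fresh standard normal vector. The three results are the new content, an overflow and an outflow $Z_t^\ell$. The inflow of reservoir 1 is the observation received, and the inflow of reservoir $\ell+1$ is the overflow of reservoir $\ell$. The last overflow is discarded. With one more standard normal vector $\xi_t$, the reply is

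$$\sum_{\ell=1}^Jw_\ell^{1/2}Z^\ell_t+w_J^{1/2}\xi_t.\tag{2.5}$$

Given the record, the contents of the reservoirs are independent normal vectors with covariance $I$. This follows by induction. The announcements depend only on the record, and after each step the new contents and the outflows are again independent with covariance $I$, so revealing (2.5) does not alter the law of the contents. In particular, since $\sum_{\ell=1}^Jw_\ell+w_J=1$, the reply has conditional law $\mathcal N(B_t^{1/2}\beta+e_t,I)$ for some vector $e_t$.

Define the *defect* of a vector as its conditional mean minus the mean belonging to its nominal type. Observations received and fresh noise have no defect, while reservoir $\ell$ starts with defect $-r_\ell^{1/2}\beta$. The orthogonal matrices preserve the sum of the squared defects. The essential point is that reservoirs $1,\dots,\ell$ receive nothing from the larger reservoirs. Consequently the defects $e_t^\ell$ of the $Z_t^\ell$ satisfy, along every path,

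$$\sum_t|e_t^\ell|^2\le(r_1+\dots+r_\ell)|\beta|^2\le2r_\ell|\beta|^2.$$

By (2.5), $e_t=\sum_\ell w_\ell^{1/2}e_t^\ell-w_JB_t^{1/2}\beta$, so that

$$\Big(\sum_t|e_t|^2\Big)^{1/2}\le\sum_{\ell=1}^J(2w_\ell r_\ell)^{1/2}|\beta|+w_JT^{1/2}|\beta|\le CL^{3/2}\eta .$$

Sum the squares over the blocks, stop at failure, and apply (F1) and (F2). □

Next we represent a rare event by a small number of Gaussian observations. A *Gaussian observation of exposure* $c$ is a variable $G$ with law $\mathcal N(c\theta,c)$, where $\theta$ is now a number. Without knowing $\theta$, one can add such observations, or split one into independent parts. Given a guess $\hat\theta$ with $|\theta-\hat\theta|\le\eta$, one can also *rescale* $G$ to exposure $c'$ by forming $c'\hat\theta+(c'/c)^{1/2}(G-c\hat\theta)$. The squared Hellinger distance of the result from $\mathcal N(c'\theta,c')$ is at most

$$\eta^2(\sqrt c-\sqrt{c'})^2/8.\tag{2.6}$$

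The following variant of Skorokhod embedding resembles the walk on spheres of Muller (1956). Put $\sigma=2/\hat\theta$, $\pi=\delta/\sigma^2$, $\rho(x)=\min(x,1-x)^+$ and $K=\lceil800L^2\rceil$. Start at $X_0=\pi$. At stage $k=1,\dots,K$ take a Gaussian observation $G_k$ of exposure $c_k$, where

$$v_k=\frac{\rho(X_{k-1})^2}{20L},\qquad c_k=\sigma^2v_k,\qquad X_k=X_{k-1}+\frac{G_k-c_k\hat\theta}{\sigma}.\tag{2.7}$$

The *outcome* of the walk is $\chi=1(X_K>1/2)$. Let $P_\theta$ be the law of the walk, and put $\hat P=P_{\hat\theta}$ and $\bar c_k=\hat Ec_k$. Let $P^*_\theta$ be the law obtained by drawing $\chi$ from the Bernoulli distribution with mean $\delta\theta^2/4$, and then drawing the walk from $\hat P(\cdot\mid\chi)$.

LEMMA 2.8. *If $\theta,\hat\theta\in\mathcal I$ and $|\theta-\hat\theta|\le\eta\le1/L$, then for sufficiently small $\delta$:*

(a) $\sum_k\bar c_k=\delta+O(\delta^2)$;

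(b) $|E_\theta c_k-\bar c_k|\le C_1\eta\bar c_k$ *for every $k$, with a constant $C_1$*;

(c) $H^2(P_\theta,P_\theta^*)\le C(L\delta\eta^4+\delta^2)$.

PROOF. Under $\hat P$ the increments of the walk are $v_k^{1/2}\xi_k$, with independent standard normal $\xi_k$. Thus

$$\rho(X_k)\le\rho(X_{k-1})\big(1\pm\xi_k/\sqrt{20L}\big)^+,$$

with a predictable sign. Since $E\{(1+x\xi_1)^+\}^{1/2}=1-x^2/8+O(x^4)$,

$$\hat E\rho(X_K)^{1/2}\le\{1-1/(200L)\}^K\le\delta^4.$$

If the walk stays in $[0,1]$, then $|X_K-\chi|=\rho(X_K)$. If it leaves at stage $k$, it does not move again, $|\xi_k|>\sqrt{20L}$, and $|X_K-\chi|\le|\xi_k|$. Hence

$$\hat E(X_K-\chi)^2\le\delta^4+CKe^{-5L}\le C\delta^4.\tag{2.9}$$

Put $S_k=v_1+\dots+v_k$, so that $S_K\le CL$. The walk is a martingale under $\hat P$, and (2.9) gives

$$\hat P\{\chi=1\}=\pi+O(\delta^2),\qquad \hat ES_K=\hat E(X_K-\pi)^2=\pi+O(\delta^2).$$

The second relation is (a).

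With $\mu=\sigma(\theta-\hat\theta)$, the density of $P_\theta$ with respect to $\hat P$ after $k$ stages is

$$g_k=\exp\{\mu(X_k-\pi)-\mu^2S_k/2\}.$$

The exposure $c_k$ is determined by the first $k-1$ stages, and on $\{c_k>0\}$ we have $0<X_{k-1}<1$. On that event $|\log g_{k-1}|\le C(\eta+L\eta^2)\le C\eta$, which proves (b).

Since $\delta\theta^2/4=\pi(1+\mu/2)^2$, the density $g^*$ of $P^*_\theta$ is bounded and satisfies $\log g^*=\mu\chi+O(\mu^2\chi+\delta)$. Therefore

$$\hat E(\log g_K-\log g^*)^2\le C\,\hat E\{(X_K-\chi)^2+\delta^2+\mu^4\chi+\mu^4S_K^2\}\le C(\delta^2+L\delta\eta^4).$$

On $\{|X_K|\le2\}$ the density $g_K$ is bounded too, so there $(\sqrt{g_K}-\sqrt{g^*})^2\le C(\log g_K-\log g^*)^2$. The complement has $\hat P$-probability $O(\delta^4)$, by (2.9), and $\hat Eg_K^2\le e^{C\mu^2L}\le C$. By the Cauchy–Schwarz inequality it contributes $O(\delta^2)$. □

**3. Real-time conversion via sieves.** The main theorem is the following.

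THEOREM 3.1. *Let $s>d/2$. There is a constant $C=C(d,s,a,\Gamma)$ such that for every $\alpha_0\in\Theta$ and $0<\varepsilon\le1/2$ there exist a converter from the counting model to the Gaussian model, and a converter in the opposite direction, whose errors* (1.3) *on $\Theta(\alpha_0,\varepsilon)$ are at most*

$$C\,\varepsilon^{1-d/(2s)}\log^5(1/\varepsilon).\tag{3.2}$$

We begin with a discrete version, keeping the notation of Section 2. A client makes at most $T$ *requests*. Each consists of a block $i\le m$, a guess $\hat\theta\in\mathcal I$ and a vector $\varphi\in\mathbb R^D$ with $|\varphi|\le1$. The *value* of the request is $\theta=\hat\theta+\langle\beta_i,\varphi\rangle$, assumed to lie in $\mathcal I$. As before, $\beta_i$ is fixed secretly at the first use of the block, and $|\beta_i|\le\eta$.

The server receives a fresh Gaussian observation of exposure $\delta$ with this value, and should reply with a Bernoulli variable of mean $\delta\theta^2/4$. In the opposite problem the two kinds of variable change places. The ideal server replies with a fresh variable of the required law.

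PROPOSITION 3.3. *Let $\delta\le\eta\le1/L$, with $\delta$ sufficiently small. For each of the two problems there is a server under which the law of the record of any client differs from its law under the ideal server by at most*

$$C\{L^{7/2}m^{1/2}\eta+(LT\delta\eta^4+T\delta^2)^{1/2}\}.\tag{3.4}$$

PROOF. If $G$ has exposure $c$, then $(G-c\hat\theta)/\sqrt c$ has law $\mathcal N(\sqrt c\,\langle\beta_i,\varphi\rangle,1)$. It is thus equivalent to an observation of type $c\varphi\varphi^\top$ on $\beta_i$. So an exchanger can accept a Gaussian observation of one exposure and return one of another. All exposures below are at most one when $\delta$ is small.

The server keeps $K$ exchangers, one for each stage of the walk (2.7). We replace them by ideal servers one at a time, in the manner of Goldwasser and Micali (1984).

*Gaussian to Bernoulli.* Rescale the input to exposure $(1+C_1\eta)\sum_k\bar c_k$, and split it into parts with exposures $(1+C_1\eta)\bar c_k$. Run the walk, obtaining $G_k$ from exchanger $k$ in return for the $k$th part. Reply with $\chi$.

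By (2.6), Lemma 2.8(a) and (F1), at a cost of $C(T\delta\eta^4)^{1/2}$ we may suppose that the parts are independent and have exactly the intended laws. Make the exchangers ideal in the order $1,\dots,K$. When the $k$th is replaced, regard everything else as its client. This client does not see the $k$th part, and it announces

$$A_t=(1+C_1\eta)\bar c_k\varphi\varphi^\top,\qquad B_t=c_k\varphi\varphi^\top.$$

The first $k-1$ stages of the current walk are already ideal. Given the history up to and including the current request, $c_k$ therefore has mean $E_\theta c_k$, and (2.2) follows from Lemma 2.8(b). By Theorem 2.1, the $K$ replacements cost at most $CL^{7/2}m^{1/2}\eta$. After them every walk has law $P_\theta$, and Lemma 2.8(c) and (F1) give (3.4).

*Bernoulli to Gaussian.* Take the input as $\chi$ and draw a walk from $\hat P(\cdot\mid\chi)$. Hand $G_k$ to exchanger $k$ in return for an observation of exposure $(1-C_1\eta)\bar c_k$. Add these $K$ observations, rescale the sum to exposure $\delta$, and reply with the result.

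By Lemma 2.8(c) and (F1) we may suppose that the walk has law $P_\theta$, at the cost of the second term in (3.4). This time make the exchangers ideal in the order $K,\dots,1$. Once those after the $k$th are ideal, the later stages of the walk affect nothing and need not be generated. Then $G_k$ is seen only by exchanger $k$, and everything else is a legitimate client. It announces

$$A_t=c_k\varphi\varphi^\top,\qquad B_t=(1-C_1\eta)\bar c_k\varphi\varphi^\top,$$

and (2.2) again follows from Lemma 2.8(b). Theorem 2.1 and (2.6) complete the proof. □

Comparing martingale embeddings stage by stage is also the method of Eldan, Mikulincer and Zhai (2020) for sums of independent vectors. In the presence of feedback it matters that there are only $O(L^2)$ stages, because their errors add in total variation.

To obtain blocks and guesses we use a sieve of piecewise polynomials, refined wherever the design has supplied enough data. Assigning observations to levels of accuracy follows Auer (2002). The determinant argument below follows Abbasi-Yadkori, Pál and Szepesvári (2011).

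Let $Z$ denote the data in the target model, or the output of the converter. Put $f=\alpha$ if the target is the counting model and $f=\theta$ if it is the Gaussian model. Define $f_0$ from $\alpha_0$ in the same way.

Write $u_j=2^{-js}$, and let $j_0$ be the largest $j$ with $u_j\ge\varepsilon$. We may assume that $j_0$ is large, since otherwise (3.2) exceeds one for a suitable $C$.

For a dyadic cube $Q$ of *level* $j$, that is, of side $2^{-j}$, rescale the coordinates to $[0,1]^d$. Let $z_Q(x)$ be the vector of the $q$ monomials of degree less than $s$ in these coordinates, divided by $\sqrt q$. Thus $q^{-1/2}\le|z_Q|\le1$ on $Q$. The Taylor polynomial of $f$ at the center of $Q$ is $f_Q=\langle b_Q,z_Q\rangle$, with $|b_Q|\le C$ and $|f-f_Q|\le Cu_j$ on $Q$.

Each cube $Q$ of level $j\ge j_0$ collects exposure in *batches* of size $u_j^{-2}$. It maintains

$$V_Q=I+\iint z_Qz_Q^\top\,\lambda_t(dx)\,dt,\qquad \hat b_Q=V_Q^{-1}\iint z_Q\,Z(dt,dx),$$

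where the integrals extend over its completed batches. A point $x\in Q$ is *resolved* in $Q$ if $|V_Q^{-1/2}z_Q(x)|\le u_j$. At every time, the exposure at $x$ is assigned to the largest cube of level at least $j_0$ that contains $x$ and in which $x$ is not resolved. Such a cube exists, because nothing is resolved in a cube with no completed batch.

The exposure assigned to a cube $Q$ of level $j$ is grouped into *blocks of level* $j$. If $j=j_0$ there is one block, opened at time zero, with domain $Q$. If $j>j_0$, a new block is opened whenever the parent $Q'$ of $Q$ completes a batch. Its domain is the set of points of $Q$ then resolved in $Q'$, and it receives the exposure assigned to $Q$ until the next block is opened.

LEMMA 3.5. (a) *Whatever the data, a cube of level $j$ completes at most $Cj$ batches, and so receives exposure at most $Cju_j^{-2}$. There are at most $Cj2^{jd}$ blocks of level $j$.*

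(b) *In the target model, with probability at least $1-C\varepsilon^2$, at all times and for all cubes $Q$ of all levels $j\ge j_0$,*

$$|V_Q^{1/2}(\hat b_Q-b_Q)|\le Cj.\tag{3.6}$$

(c) *When a block of level $j$ is opened, one can compute functions $\hat\theta$ and $\varphi$ on its domain, with $\hat\theta\in\mathcal I$, $|\varphi|\le1$ and $\varphi$ of dimension at most $C2^{jd}$, that have the following property. If* (3.6) *holds at that time, there is a vector $\beta$ with $|\beta|\le\eta_j:=Cju_j$ such that, on the domain,*

$$|\theta-\hat\theta-\langle\beta,\varphi\rangle|\le C\eta_j^2.\tag{3.7}$$

PROOF. (a) A batch consists of unresolved points, so the increment $V'$ that it adds to $V=V_Q$ satisfies $\operatorname{tr}(V^{-1}V')\ge1$. Hence $\det V$ at least doubles. After $k$ batches, $2^k\le(1+ku_j^{-2})^q$, whence $k\le Cj$.

(b) Drop $Q$ from the notation, and let $S$ be the integral of $z$ with respect to the innovation martingale over the exposure assigned to $Q$. At the end of a batch,

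$$V(\hat b-b)=-b+\iint z\,(f-f_Q)\,\lambda_t(dx)\,dt+S.$$

After multiplication by $V^{-1/2}$, the first term has norm at most $C$. The second has norm at most $\{\iint(f-f_Q)^2\lambda_t(dx)\,dt\}^{1/2}\le C\sqrt j$.

For the third, fix $y$ with $|y|\le1$. In either model $\exp\{\langle y,S\rangle-Cy^\top Vy\}$ is a supermartingale, if $V$ is updated continuously. By (a), the unit ball has a deterministic net of at most $e^{Cj}$ points whose mesh is always at most $\frac12\|V\|^{-1/2}$. By the maximal inequality, except with probability $u_j^4$,

$$\langle y,S\rangle\le Cy^\top Vy+Cj$$

at all times and for all $y$ in the net.

Take the net point $y$ nearest to $V^{-1}S/|V^{-1/2}S|$. Then $\langle y,S\rangle\ge\frac12|V^{-1/2}S|$ and $y^\top Vy\le9/4$, so $|V^{-1/2}S|\le Cj$. Finally, $\sum_{j\ge j_0}2^{jd}u_j^4\le C\varepsilon^2$, because $2^{jd}\le u_j^{-2}$.

(c) Let $g$ have Hölder norm at most $C$, and let $Q$ have level $j$. On a subcube of level $i>j$, the Taylor polynomials of $g$ for that subcube and for its parent differ by $O(u_i)$. By equivalence of norms on polynomials, the coefficient vector of the difference is also $O(u_i)$. Telescope from level $j$ to level $2j$. Let $\varphi_Q(x)$ list the vectors $j^{-1/2}z_{Q''}(x)1(x\in Q'')$ for all subcubes $Q''$ of levels $j+1,\dots,2j$. Then $|\varphi_Q|\le1$ and

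$$g-g_Q=\langle\beta',\varphi_Q\rangle+O(u_j^2),\qquad |\beta'|^2\le Cj\sum_{i>j}2^{(i-j)d}u_i^2\le Cju_j^2.\tag{3.8}$$

The last inequality uses $s>d/2$.

For a block of level $j_0$, take $\hat f=f_0$ and apply (3.8) to $g=f-f_0$. Here $g_Q$ is bounded by $Cu_j$ on $Q$, so it is a combination of the coordinates of $z_Q$ with coefficients $O(u_j)$.

For a block of level $j>j_0$, with parent cube $Q'$, take $\hat f=\langle\hat b_{Q'},z_{Q'}\rangle$. Then

$$f-\hat f=\big\langle u_{j-1}V_{Q'}^{1/2}(b_{Q'}-\hat b_{Q'}),\ u_{j-1}^{-1}V_{Q'}^{-1/2}z_{Q'}\big\rangle+(f-f_{Q'}).$$

In the inner product, the first vector has norm at most $Cju_j$, by (3.6), and the second has norm at most one on the domain. Apply (3.8) to the last term.

In both cases, concatenating and normalizing gives $f-\hat f=\langle\beta,\varphi\rangle+O(u_j^2)$ with $|\varphi|\le1$ and $|\beta|\le Cju_j$. If $f=\theta$, take $\hat\theta=\hat f$. If $f=\alpha$, take $\hat\theta=2\hat f^{1/2}$ and use

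$$\theta-\hat\theta=(2/\hat\theta)(\alpha-\hat f)+O(|\alpha-\hat f|^2),$$

absorbing the bounded factor $2/\hat\theta$ into $\varphi$. Throughout, $\hat f$ is truncated so that $\hat\theta\in\mathcal I$; the truncation has no effect when (3.6) holds. □

PROOF OF THEOREM 3.1. The converter runs the sieve on its own output and treats the levels separately. Fix a level $j$, and write $u=u_j$ and $\eta=\eta_j$.

*Construction.* Divide each cube of level $j$ into $p\le u^{-C}$ cells, on each of which $\theta$ varies by at most $Cu^2$. A *channel* is a block together with a cell that meets its domain. Choose a point $x$ of the intersection, and attach $\hat\theta(x)$ and $\varphi(x)$ to the channel. The *clock* of the channel is the total exposure that the block has received in the cell.

By Lemma 3.5(a) we can take

$$m=\lceil Cj2^{jd}\rceil,\qquad \delta=u^{C_2},\qquad T=m\lceil p+Cju^{-2}/\delta\rceil .$$

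Choose $C_2$ so large that $m,D,T\le\delta^{-2}$ and $mp\delta+T\delta^2\le u^4$. Then $L$ is of order $j$, and $\delta\le\eta\le1/L$ because $j_0$ is large.

When the block is opened, and whenever the clock first reaches a further multiple of $\delta$, the channel sends a request to the server of Proposition 3.3. Simultaneous requests are sent in a fixed order. There are at most $T$ requests at this level. The input is computed from the source data of the channel during the *preceding* $\delta$ units of its clock: it is the Gaussian increment, or the indicator that an event occurred. For the first request of a channel, the input is simulated with the value $\hat\theta(x)$.

The reply is made into a path for the *next* $\delta$ units of the clock. A Bernoulli reply gives no point or one uniformly placed point. A Gaussian reply is interpolated by a Brownian bridge. This path is released as the clock advances.

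It remains to distribute the output within the cell. An event is placed according to the current normalized exposure of the channel. A Gaussian increment is spread in proportion to that exposure, and to it is added an independent white noise from which its own total, spread in the same way, has been subtracted. When the parameter is constant on the cell, these are the correct conditional laws given the totals. No step uses future source data, $\alpha$ or knowledge of the design.

*Error.* Fix $\alpha$ and a design. Stop when (3.6) is first violated, before the corresponding blocks are opened. By (F2) and Lemma 3.5(b), this costs $C\varepsilon^2$. Stop also when the total exposure reaches $n$, so that only finitely many levels are used. Our bound will not depend on $n$, and so it will pass to the infinite horizon.

One level at a time, replace the converted output by genuine target data with the same exposure. Consider the replacement at level $j$.

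First change $\theta$, in each channel and in both source and target, to the constant $\hat\theta(x)+\langle\beta,\varphi(x)\rangle$. By (3.7) and (F3), this costs at most $C(T\delta\eta^4)^{1/2}$.

Now the data of each channel can be represented as a homogeneous Poisson process, or a Brownian motion with drift, read at the clock of the channel. These processes have independent driving noises. The representation is valid because the exposure follows a known schedule between successive revisions, and at each revision the unread parts of the processes are fresh, by the strong Markov property.

Replace the simulated first inputs by inputs with the correct value, at a cost of $C(mp\delta)^{1/2}$. Identify a Poisson count over $\delta$ units with a Bernoulli variable of the same mean, at a total cost of $CT\delta^2$.

The design, the sieve, the interpolation and all other levels now form a client in the sense of Proposition 3.3. Indeed, the next request is determined by the earlier replies and by independent randomization. Each segment of source data at level $j$ affects nothing until it is handed to the server. Each $\beta$ is determined when its block is opened. With the ideal server, the output at level $j$ is genuine target data.

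Since $T\delta\le Cmju^{-2}$ and $\eta=Cju$, we have $LT\delta\eta^4\le Cj^4m\eta^2$. By (3.4), the whole replacement at level $j$ costs at most

$$C(j^{7/2}m^{1/2}\eta+u^2)\le Cj^5\,2^{-j(s-d/2)}.$$

Summing over $j\ge j_0$ gives (3.2). □

**4. Sharpness.** The next theorem shows that both the smoothness condition and the prior information are needed. Its proof follows the Bayes risk comparisons of Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). It uses a fixed design and applies even to transformations that anticipate. Thus Theorem 3.1 loses at most a logarithmic factor by operating in real time and under feedback.

THEOREM 4.1. *Let $s>0$ and $\alpha_0\equiv1$. There is $c=c(d,s,a,\Gamma)>0$ such that, for $0<\varepsilon\le1/2$, every converter in either direction has error on $\Theta(\alpha_0,\varepsilon)$ at least*

$$c\,\min\{1,\varepsilon^{1-d/(2s)}\}.$$

PROOF. By monotonicity it suffices to consider small $\varepsilon$. Choose $m\asymp\min\{\varepsilon^{-d/s},\varepsilon^{-2}\}$ points, carrying disjoint smooth bumps of width $\varepsilon^{1/s}$ and height $c_0\varepsilon$. If $c_0$ is small, adding any subset of the bumps to $\alpha_0$ gives an element of $\Theta(\alpha_0,\varepsilon)$.

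Give each point exposure $k$, where $2\{k(1+c_0\varepsilon)\}^{1/2}-2k^{1/2}=1$. Thus $k\asymp\varepsilon^{-2}$. At each point the Gaussian model is a choice between $\mathcal N(0,1)$ and $\mathcal N(1,1)$. The counting model is a choice between Poisson laws with means $k$ and $k(1+c_0\varepsilon)$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For a Poisson variable $P$ with mean $\mu$ and an integer $x$, the lattice Edgeworth expansion [Esseen (1945)] reads

$$\Pr\{P\le x\}=\Phi(z)-\frac{(z^2-1)\phi(z)}{6\sqrt\mu}+O(\mu^{-1}),\qquad z=\frac{x+\frac12-\mu}{\sqrt\mu}.$$

In terms of $y=2(x+\frac12)^{1/2}-2\mu^{1/2}$, uniformly for bounded $y$,

$$\Pr\{P\le x\}=\Phi(y)+\frac{(y^2+2)\phi(y)}{12\sqrt\mu}+O(\mu^{-1}).\tag{4.2}$$

Let the bumps be present independently with probability $\pi_1=1-\pi_0$, where $\pi_0\phi(y^*)=\pi_1\phi(y^*-1)$ and $y^*\in\{0,1\}$. The Gaussian Bayes test has threshold $y^*$. On the scale of (4.2), with $\mu=k$, the Poisson Bayes test has threshold $y^*+O(k^{-1/2})$. The Gaussian risk is stationary at $y^*$, so the two Bayes error probabilities satisfy

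$$p_N-p_Y=\frac{\pi_0\phi(y^*)(1-2y^*)}{12\sqrt k}+O(k^{-1}).$$

Choose $y^*$ so that the error probability $p$ in the target is smaller than the error probability $p'$ in the source. Then $p'-p\asymp\varepsilon$.

Given the source data, the bumps are independent. Hence the number of wrong decisions made by any rule in the source is stochastically at least binomial $(m,p')$. The Bayes rule in the target makes a binomial $(m,p)$ number of wrong decisions. Applying that rule to the output of the converter shows that the error of the converter is at least

$$\Pr\{\mathrm{Bin}(m,p)\le mp\}-\Pr\{\mathrm{Bin}(m,p')\le mp\}.$$

Since $m^{1/2}\varepsilon$ is bounded, the derivative of the binomial probability with respect to its parameter is of order $m^{1/2}$ throughout $[p,p']$. The difference is therefore of order $m^{1/2}\varepsilon$, as claimed. □

**5. Examples.** We give two consequences of Theorem 3.1. The first replaces the prior information by a calibration sample. The second returns to i.i.d. copies.

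*Poisson processes.* Let $\mathscr N_n$ and $\mathscr Y_n$ be the experiments obtained from (1.1) and (1.2) when the total exposure is $n$ times Lebesgue measure. The first is a Poisson process with intensity $n\alpha$, and the second is white noise with drift $2\sqrt\alpha$.

COROLLARY 5.1. *Let $s>d/2$, $n\ge2$ and $\gamma_n=n^{-(2s-d)/(4s+2d)}\log^6n$.*

(a) *Suppose that before time zero the converter is given an independent calibration sample, $\mathscr N_n$ or $\mathscr Y_n$. Then conversion in either direction is possible with error at most $C\gamma_n$ on all of $\Theta$.*

(b) *The Le Cam distance between $\mathscr N_n$ and $\mathscr Y_n$ on $\Theta$ is at most $C\gamma_n$.*

PROOF. In either experiment, the standard local polynomial estimator is within $\varepsilon=C(\log n/n)^{s/(2s+d)}$ of $\alpha$, uniformly, except with probability $1/n$. Since $\Theta$ is compact in the uniform norm, the estimator may be taken to have finitely many values, all in $\Theta$. Use it as $\alpha_0$ and apply Theorem 3.1 conditionally on the calibration sample. This proves (a), and shows also that the output is independent of the calibration sample, up to the same error.

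For (b), split the source into two independent halves. Convert the first half using the second for calibration. Then convert the second using the converted first. □

In (a) the size of the calibration sample bears no relation to that of the later experiment. For $d=1$ and $s\le1$, the exponent in (b) is the one shown to be exact by Ray and Schmidt-Hieber (2018).

*Survival analysis and i.i.d. copies.* To run a Gaussian design on counting data, one must be able to maintain the exposure that it prescribes. This is possible with recurrent events, or when failed individuals are replaced. In a closed cohort it is not possible, but without covariates a comparison can still be made by thinning.

Let $d=1$, with $x=t\in[0,1]$. Let $(N^{(i)},\lambda^{(i)})$, $i\le n$, be i.i.d. copies generated by a design with $0\le\lambda^{(i)}_t\le1$, so that $N^{(i)}$ has stochastic intensity $\alpha_t\lambda_t^{(i)}$. For censored survival data, $\lambda^{(i)}_t$ indicates that individual $i$ is at risk. Assume that $\bar\lambda_t=E_{\alpha_0}\lambda_t^{(1)}$ is bounded away from zero, and let constants depend on the bound.

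COROLLARY 5.2. *Let $s>1/2$ and $\varepsilon\le1/2$. There are nonanticipating randomized transformations, in both directions, between $(N^{(i)},\lambda^{(i)})_{i\le n}$ and*

$$dY_t=2\sqrt{\alpha_t}\,n\bar\lambda_t\,dt+(n\bar\lambda_t)^{1/2}\,dW_t,\qquad0\le t\le1,\tag{5.3}$$

*where $W$ is a standard Brownian motion, whose total variation errors on $\Theta(\alpha_0,\varepsilon)$ are at most*

$$C\{\varepsilon^{1-1/(2s)}\log^5(1/\varepsilon)+n^{1/2}\varepsilon^2+\varepsilon(\log n)^{1/2}+n^{-1}\}.$$

*In particular, the errors tend to zero if $n\varepsilon^4\to0$.*

PROOF. By (F3), $|E_\alpha\lambda_t^{(1)}-\bar\lambda_t|\le C\varepsilon$. Put $\zeta=C\{\varepsilon+(\log n/n)^{1/2}\}$, which we may assume to be less than $1/2$. Put $\lambda^n=\sum_i\lambda^{(i)}$ and $\lambda^\pm=(1\pm\zeta)n\bar\lambda$. By Hoeffding's inequality, for each $t$,

$$P_\alpha\{\lambda_t^n\notin[\lambda_t^-,\lambda_t^+]\}\le2n^{-2}.\tag{5.4}$$

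Retain an event at time $t$ with probability $\min\{1,\lambda^-_t/\lambda^n_t\}$. Adding events at rate $\alpha(\lambda^--\lambda^n)^+$ would produce a process with deterministic intensity $\alpha\lambda^-$, which is a Poisson process. By (5.4), the expected number of events so added is $O(1/n)$. Convert the thinned process by Theorem 3.1. Then rescale its increments from exposure $\lambda^-$ to exposure $n\bar\lambda$, as in (2.6), with the guess $2\sqrt{\alpha_0}$. By (F3), the rescaling costs $Cn^{1/2}\zeta\varepsilon$.

Conversely, rescale (5.3) to exposure $\lambda^+$ and convert it into a Poisson process with intensity $\alpha\lambda^+$. Draw the seeds of the $n$ individuals. Allot an event at time $t$ to individual $i$ with probability $\lambda_t^{(i)}/\max\{\lambda_t^+,\lambda^n_t\}$, discarding it with the remaining probability. Adding the events that are missing when $\lambda^n>\lambda^+$ would give the i.i.d. model exactly. By (5.4), their expected number is again $O(1/n)$. □

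For bounded baseline intensities and Hölder parameters, Corollary 5.2 carries the Gaussian approximation in Karr (1987, Theorem 4.2) from single directions of size $n^{-1/2}$ to whole neighborhoods of size $o(n^{-1/4})$. When $s>1/2$, such neighborhoods can be taken larger than the nonparametric estimation rate $(\log n/n)^{s/(2s+1)}$.
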